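# Learning from the past with unequal blocks: the limits of one-sided investment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tolonen-Weckström's model of irreversible investment with learning from the past, a project is bought in $N$ equal blocks, and every purchase has a one-sided stopping boundary. We study the same model when the blocks have arbitrary sizes and the investor chooses their order. We show that the boundaries are one-sided for every set of remaining blocks if and only if all sizes are equal. For all parameter values and every $N\ge2$, we then construct very unequal sizes for which the region of first investment has at least $2^{N-2}+1$ connected components. The construction is self-similar, and the components contain beliefs at which the optimal blocks follow the ruler sequence. Finally, when the length of the past and the log-odds of the prior are part of a binary input, finding an optimal first purchase is NP-hard even for nearly equal blocks.

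## 1 Introduction

Consider an investor who acquires a company of unknown value $\mu\in\{\mu_0,\mu_1\}$, where $\mu_0<0<\mu_1$, in several irreversible steps. While waiting, the investor observes

$$dX_t=\mu\,dt+\sigma\,dW_t .$$

Buying a share $a$ at time $t$ yields $e^{-rt}a\mu$. It also opens the company's records, so that $\delta a$ time units of earlier observations become available at once. This is the **learning-from-the-past** model of Tolonen-Weckström [13]. The main theorem of [13] treats $N$ blocks of size $1/N$. It states that each block should be bought as soon as the conditional probability of $\mu=\mu_1$ is at least a certain threshold.

The motivating application in [13] is the acquisition of established units. Such units usually differ in size, and the buyer can decide which one to approach next. We therefore allow arbitrary sizes $a_1,\dots,a_N$ and let the investor choose the order. The prior, the linear payoff and the learning mechanism are unchanged.

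Our first result is that the theorem of [13] extends to no other choice of sizes (Theorem 5.1). With two unequal blocks the investment region always consists of exactly two intervals. The smaller block is bought in the lower interval and the larger block in the upper one. Thus a more optimistic investor may wait where a less optimistic one buys.

Our primary contribution is an exponential lower bound on the number of intervals (Theorem 5.2). For **any** values of $\mu_0,\mu_1,\sigma,r,\delta$, we find rapidly decreasing sizes for which the investment region has at least $2^{N-2}+1$ components. For $N=5$, for example, there are nine increasing beliefs at which the investor buys blocks

$$2,\ 5,\ 4,\ 5,\ 3,\ 5,\ 4,\ 5,\ 1,$$

respectively. Between any two of them lies a belief at which waiting is strictly better than every purchase.

Intuitively, a very small block is an instant substitute for a short wait. An investor who would otherwise wait should buy it, while one who is about to make a larger purchase should save it for later. Adding such a block therefore fills a waiting interval with an investment interval, and a new waiting interval opens on each side. We make this precise through a local problem that reproduces itself exactly under magnification at both ends of a waiting interval.

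Lastly, for nearly equal blocks and a long past, we show that the choice of the first block encodes the subset sum problem (Theorem 6.1).

### 1.1 Related literature

Multiple stopping with identical rights is studied in [3] and [4]. Long and Zhang [11], building on Surya [12], prove the optimality of thresholds in recursive stopping problems for Lévy processes by writing rewards as averages over a running maximum. Our Proposition 3.1, on a prescribed order, is an application of their method. The investment levels are prescribed both in [13] and in the discrete version of the learning-by-doing model [8].

The closest earlier example is due to Décamps, Mariotti and Villeneuve [6]. They show that, under parameter restrictions, a choice between two alternative projects produces a disconnected investment region; see also [2]. We borrow from [6] the observation that one never invests where two competing best rewards cross transversally. Their example has one component per project. In ours, $N$ available purchases produce exponentially many components, although all have the same payoff per unit.

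Ordering and batching problems for independent random variables are known to be NP-hard; see [1] and [7]. Those reductions encode the instance in the distributions of the variables. Here there is a single binary unknown and all signals are Gaussian.

### 1.2 Structure of the article

Section 2 defines the problem. Section 3 solves it for a prescribed order and for two blocks. Section 4 studies the local problem, and Section 5 contains the main results. Section 6 treats computational complexity.

## 2 Problem set-up

Fix $\mu_0<0<\mu_1$ and $\sigma,r,\delta>0$, and put $\rho=(\mu_1-\mu_0)/\sigma$ and $K=-\mu_0/(\mu_1-\mu_0)$. As in [13], the belief process satisfies $d\Pi_t=\rho\Pi_t(1-\Pi_t)\,d\tilde W_t$, where $\tilde W$ is a Brownian motion. The expected payoff per unit is proportional to $\Pi_t-K$.

Let $a_1,\dots,a_N>0$ have sum one, and write $[N]=\{1,\dots,N\}$. For a set $S\subseteq[N]$ of remaining blocks, define $V_\emptyset=0$ and

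$$V_S(\pi)=\sup_\tau\mathbb E_\pi\Big[e^{-r\tau}\max_{i\in S}G_{S,i}(\Pi_\tau)\Big],\qquad G_{S,i}(\pi)=a_i(\pi-K)+\mathbb E_\pi\big[V_{S\setminus i}(\Pi_{\delta a_i})\big].\tag{1}$$

The reward is zero on $\{\tau=\infty\}$. The *investment region* is $I_S=\{V_S=\max_iG_{S,i}\}$. If all $a_i=1/N$, then $NV_S$ is the function $V_{|S|}$ of [13].

We pass to log-odds. Let $\lambda=r/\rho^2$, let $\gamma>1$ solve $\gamma(\gamma-1)=2\lambda$, and let $b_1=\gamma K/(\gamma+K-1)$ be the threshold for a single block. Put

$$x=\log\frac{\pi}{1-\pi}-\log\frac{b_1}{1-b_1},\qquad T=\rho^2\delta,\qquad t_i=Ta_i,\qquad v_S(x)=\frac{T\,V_S(\pi)}{K(1-\pi)}.$$

We also call $t_i$ the size of block $i$, write $t(S)=\sum_{i\in S}t_i$, and regard $I_S$ as a set in either coordinate.

Given $\mu=\mu_0$, and with time multiplied by $\rho^2$, the log-odds process is $Z_t=x+W_t-t/2$, where $W$ is a standard Brownian motion. Denote its semigroup by $P_t$ and its generator by $\mathcal A=\frac12(\partial_x^2-\partial_x)$. Set

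$$\mathcal L=\mathcal A-\lambda,\qquad \mathcal Og(x)=\sup_\tau\mathbb E_x[e^{-\lambda\tau}g(Z_\tau)].$$

Weighting by $(1-\Pi_\tau)/(1-\pi)$ amounts to conditioning on $\mu=\mu_0$. Hence (1) becomes

$$v_S=\mathcal Og_S,\qquad g_S=\max_{i\in S}g_{S,i},\qquad g_{S,i}=t_i\ell+P_{t_i}v_{S\setminus i},\tag{2}$$

where $\ell(x)=\kappa e^x-1$ and $\kappa=\gamma/(\gamma-1)$.

Let $\psi(x)=e^{\gamma x}/(\gamma-1)$. Then $P_t\ell=\ell$ and $P_t\psi=e^{\lambda t}\psi$. By [13, Proposition 5.1], the value of one unit, $u:=\mathcal O\ell$, equals $\psi$ on $(-\infty,0]$ and $\ell$ on $[0,\infty)$. It is $C^1$ and satisfies $\ell^+\le u\le\psi$ and $P_tu\le e^{\lambda t}u$.

**Lemma 2.1.** *For every $S$, we have $t(S)\,u\le v_S\le t(S)\min\{\kappa e^x,\ e^{\lambda t(S)}u\}$.*

*Proof.* By induction and (2), each $g_{S,i}$ lies between $t(S)\ell$ and the stated upper bound. The operator $\mathcal O$ is monotone and positively homogeneous, and it fixes $e^x$ and $u$. ∎

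We use the following result of Dayanik and Karatzas [5, Section 5]. Let $g$ be continuous with $-C\le g\le Ce^x$, and put

$$\xi=e^{(2\gamma-1)x},\qquad \hat g(\xi)=e^{(\gamma-1)x}g(x).\tag{3}$$

Then $\widehat{\mathcal Og}$ is the least nonnegative concave majorant of $\hat g$ on $(0,\infty)$. In particular, $v_S$ is continuous and has the following properties.

- **(a)** On each interval disjoint from $I_S$, the function $\hat v_S$ is affine. Equivalently, $\mathcal Lv_S=0$ there.
- **(b)** If $v_S(x)=g_{S,i}(x)$, then $v_S'(x)$ exists and equals $g_{S,i}'(x)$. This holds because the concave function $\hat v_S$ is touched from below by a smooth function.
- **(c)** If $\mathcal Lv_S=0$ on $(-\infty,d)$, then $v_S(x)=e^{\gamma(x-d)}v_S(d)$ there, because $v_S$ is bounded near $-\infty$.

## 3 Finding the investment region

For continuous $h$ with $|h|\le C(1+e^x)$, let $\mathcal Eh(x)=\gamma\int_0^\infty e^{-\gamma y}h(x+y)\,dy$. This operator commutes with $P_t$, and $\mathcal E(e^x-1)=\ell$. Differentiation gives

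$$(e^{-\gamma x}\mathcal Eh)'=-\gamma e^{-\gamma x}h,\qquad \mathcal L\mathcal Eh=-\tfrac\gamma2\big(h'+(\gamma-1)h\big),\tag{4}$$

where the second identity holds wherever $h$ is differentiable.

### Case of a prescribed order

Suppose that block $n$ must be bought when $n$ blocks remain. The rewards are then $g_n=t_n\ell+P_{t_n}\mathcal Og_{n-1}$, with $g_0=0$. Define $h_0=0$ and

$$h_n=t_n(e^x-1)+P_{t_n}h_{n-1}^+ .$$

**Proposition 3.1.** *For $n\ge1$, we have $g_n=\mathcal Eh_n$ and $h_n'>0$. The function $h_n$ has a zero $\beta_n$, which is negative if $n\ge2$. Moreover, $\mathcal Og_n=\mathcal Eh_n^+$ and $\{\mathcal Og_n=g_n\}=[\beta_n,\infty)$.*

*Proof.* We use induction. Since $h_{n-1}^+$ is nondecreasing and vanishes near $-\infty$, we have $h_n'>0$ and $h_n(-\infty)=-t_n$. Also $h_n(0)\ge0$, strictly if $n\ge2$. Commutation gives $g_n=\mathcal Eh_n$.

The nonnegative function $\mathcal Eh_n^+$ is $C^1$ and piecewise $C^2$. It dominates $g_n$, with equality exactly on $[\beta_n,\infty)$. By (4), $\mathcal L\mathcal Eh_n^+\le0$ away from $\beta_n$, so Itô's formula gives $\mathcal Og_n\le\mathcal Eh_n^+$. For $x<\beta_n$ we have $\mathcal Eh_n^+(x)=e^{\gamma(x-\beta_n)}g_n(\beta_n)$, and this value is attained by waiting until $Z$ reaches $\beta_n$. ∎

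Thus unequal sizes alone do not destroy the one-sided structure.

### Case of two blocks in free order

**Proposition 3.2.** *Let $S$ consist of two blocks of sizes $s<t$. Then*

$$I_S=[\beta,c]\cup[d,\infty)\qquad\text{for some }-\infty<\beta<c<d<\infty .$$

*The unique optimal purchase is the smaller block on $[\beta,c]$ and the larger block on $[d,\infty)$.*

*Proof.* Write $g_s=s\ell+tP_su$ and $g_t=t\ell+sP_tu$ for the two rewards. Let $\beta_s,\beta_t<0$ be their thresholds from Proposition 3.1. With $q=(1-e^x)^+$ we have $u-\ell=\mathcal Eq$. Therefore

$$D:=g_s-g_t=\mathcal Ek,\qquad k:=tP_sq-sP_tq=P_sk_0,\qquad k_0:=tq-sP_{t-s}q .$$

*Step 1: $k$ changes sign exactly once.* We have $k_0<0$ on $[0,\infty)$. On $(-\infty,0]$,

$$k_0=(t-s)(1-e^x)-sP_{t-s}(e^x-1)^+$$

decreases strictly from the limit $t-s$. Hence there is an $x_0$ such that $(y-x_0)k_0(y)<0$ for all $y\ne x_0$.

We now use the standard variation-diminishing argument [9]. At a zero $x$ of $k$, differentiating the Gaussian kernel gives

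$$k'(x)=s^{-1}\,\mathbb E_x[(Z_s-x_0)k_0(Z_s)]<0 .$$

So $k$ has at most one zero. Moreover, $k(-\infty)=t-s>0$. For large $x$ we have $k(x)<0$, because

$$\frac{P_sq(x)}{P_tq(x)}\le\frac{\mathbb P_x(Z_s<0)}{(1-e^{-1})\,\mathbb P_x(Z_t<-1)}\longrightarrow0 .$$

Thus $k$ is positive to the left of some point $x_1$ and negative to its right.

*Step 2: the rewards cross transversally at a single point $z>0$.* Let $\chi(\theta)=\int_0^\infty e^{-y}P_\theta q(y)\,dy$. Since $\mathcal Af=\frac12e^y(e^{-y}f')'$, we obtain

$$\chi'(\theta)=-\tfrac12(P_\theta q)'(0)=\tfrac12\,\mathbb E_0[e^{Z_\theta};Z_\theta<0]=\tfrac12\Phi(-\sqrt\theta/2),$$

where $\Phi$ is the standard normal distribution function. So $\chi$ is strictly concave with $\chi(0)=0$, and

$$\int_0^\infty e^{-y}k(y)\,dy=t\chi(s)-s\chi(t)>0 .$$

By Step 1, $e^{-\gamma y}k(y)\ge e^{-(\gamma-1)x_1}e^{-y}k(y)$ for all $y$. Integrating over $(0,\infty)$ shows that $D(0)>0$.

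The function $e^{-\gamma x}D$ is negative on $[x_1,\infty)$, and by (4) it decreases strictly on $(-\infty,x_1]$. Hence $D$ has a unique zero $z$. It lies in $(0,x_1)$, and $D'(z)=-\gamma k(z)<0$.

*Step 3: the shape of $I_S$.* By (b), $z\notin I_S$. The set $I_S$ is unbounded above, since $v_S\sim\kappa t(S)e^x$ at $+\infty$ by Lemma 2.1, and no solution of $\mathcal Lv=0$ grows at this rate.

There is no $d\in I_S\cap(z,\infty)$ such that $\mathcal Lv_S=0$ on $(-\infty,d)$. Indeed, (c) and (4) would then give

$$v_S(0)=e^{-\gamma d}g_t(d)<g_t(0)<g_s(0),\tag{5}$$

which is impossible. In particular, $I_S$ meets $(-\infty,z)$.

On $(-\infty,\beta_s)$ we have $v_S\ge\mathcal Og_s>g_s=g_S$. So $\beta:=\min I_S$ belongs to $[\beta_s,z)$. Let $(c,d)$ be the component of the complement of $I_S$ that contains $z$.

Any other bounded component would lie in $(\beta_s,z)$ or $(z,\infty)$, where $\mathcal Lg_S<0$ by (4). On it, $v_S-g_S$ would have a positive interior maximum although $\mathcal L(v_S-g_S)>0$. This is impossible, so $I_S=[\beta,c]\cup[d,\infty)$.

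Finally, if $\beta=c$, then (a) and (b) give $\mathcal Lv_S=0$ on all of $(-\infty,d)$. This was excluded in (5). The optimal purchases are determined by the sign of $D$. ∎

## 4 Study of a local problem

We introduce the problem that will describe (2) near $x=0$ when block 1 is large and the other blocks are small.

Fix $\alpha\in(0,1)$ and let $H_sf(y)=\mathbb E[f(y+W_s)]$. Let $R$ be a finite set of labels other than 1, with sizes $s_j>0$ and total size $s(R)$. Put $F_\emptyset(y)=-(y^+)^2$. For $R\ne\emptyset$, define the rewards

$$f_{R,1}(y)=-y^2-\alpha s(R),\qquad f_{R,j}=H_{s_j}F_{R\setminus j}\quad(j\in R).\tag{6}$$

Let $f_R$ be their maximum, and let $F_R$ be the least concave majorant of $f_R$ on $\mathbb R$. Multiplying all sizes by $\eta$ replaces $F_R(y)$ by $\eta F_R(y/\sqrt\eta)$.

**Lemma 4.1.** *Let $B\subseteq R$ and $\theta=s(R\setminus B)$. Then*

$$H_\theta F_B\le F_R\le H_{\alpha\theta}F_B .\tag{7}$$

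*The function $F_R-F_\emptyset$ is bounded, with limit $0$ at $-\infty$ and limit $-\alpha s(R)$ at $+\infty$. If $R\neq\emptyset$, then $f_R-F_\emptyset$ is also bounded.*

*Proof.* We use induction on $|R|$, and may assume $B\ne R$. For $j\in R\setminus B$ we have $F_R\ge f_{R,j}\ge H_\theta F_B$, which gives the lower bound.

For the upper bound, it suffices to show that the concave function $H_{\alpha\theta}F_B$ dominates every reward.

- For label 1, we have $f_{R,1}=H_{\alpha\theta}(-y^2-\alpha s(B))\le H_{\alpha\theta}F_B$.
- For $j\in B$, induction gives $f_{R,j}\le H_{\alpha\theta}f_{B,j}\le H_{\alpha\theta}F_B$.
- For $j\in R\setminus B$, induction and Jensen's inequality give $f_{R,j}\le H_{s_j+\alpha(\theta-s_j)}F_B\le H_{\alpha\theta}F_B$.

The remaining claims follow by taking $B=\emptyset$ and using $F_R\ge f_{R,1}$ together with

$$H_\theta F_\emptyset(y)-F_\emptyset(y)=-\int_0^\theta\Phi(y/\sqrt s)\,ds .\qquad∎$$

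We next define a way of counting components that survives passage to a limit. A *system* on an open interval consists of finitely many continuous rewards $f_j$ and a concave function $F\ge f:=\max_jf_j$ that is affine on every interval where $F>f$. The functions (6) together with $F_R$ form a system, the *local system* of $R$.

A point $y$ is a *waiting point* if $F(y)>f(y)$. It is a *$j$-point* if $f_j(y)>f_i(y)$ for all $i\ne j$ and $F$ is not affine on any neighbourhood of $y$. At a $j$-point we necessarily have $F(y)=f_j(y)$.

A system *spells* the word $(j_0,\dots,j_M)$ if there are points

$$y_0<z_1<y_1<\dots<z_M<y_M$$

such that each $y_k$ is a $j_k$-point and each $z_k$ is a waiting point.

From now on, convergence of functions is locally uniform unless stated otherwise, and $C$ denotes constants independent of $\eta$.

**Lemma 4.2.** *Let $R\ne\emptyset$, and let $(F^\eta,(f_j^\eta))$ be systems with a fixed set of labels, on intervals that exhaust $\mathbb R$ as $\eta\downarrow0$. Assume that*

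1. *$f_j^\eta\to f_{R,j}$ for $j\in R\cup\{1\}$, and any other rewards tend to $-\infty$;*
2. *$\limsup_{\eta\downarrow0}F^\eta(y)\le F_\emptyset(y)+C$ for every $y$.*

*Then $F^\eta\to F_R$. If the local system of $R$ spells a word, then so do these systems for small $\eta$, using points in a fixed bounded interval.*

*Proof.* The concave functions $F^\eta$ are pointwise bounded as $\eta\downarrow0$. Hence every sequence $\eta\downarrow0$ has a subsequence along which they converge to a concave function $F$. We have $F_R\le F\le F_\emptyset+C$, and $F$ is affine on each component of $\{F>f_R\}$. It remains to show that $F\le F_R$ on these components.

No component is unbounded above, because $F\le F_\emptyset+C$. On a bounded component, $F$ is a chord of $f_R$, so $F\le F_R$. On a component $(-\infty,d)$, the function $F$ is affine and bounded, so it equals $f_R(d)$. The concave function $F_R$ is bounded near $-\infty$ and hence nonincreasing. Thus $F_R\ge f_R(d)$ on that component as well. This proves $F^\eta\to F_R$.

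A waiting point of the limit is therefore a waiting point for small $\eta$. Given a $j$-point of the limit, take a small compact interval around it on which $f_{R,j}$ is the strictly largest reward. For small $\eta$, the reward $f_j^\eta$ is strictly largest there. Also $F^\eta$ is not affine there, since $F_R$ is not. So the interval contains a $j$-point of the approximating system. ∎

**Lemma 4.3.** *Let $R=\{2\}$ with $s_2=1$, and write $\Psi=F_R$ and $f_j=f_{R,j}$. Then $\Psi$ is $C^1$, and there are $c<d$ such that*

- *$\Psi=f_2>f_1$ on $(-\infty,c]$;*
- *$\Psi$ is affine and exceeds both rewards on $(c,d)$;*
- *$\Psi=f_1>f_2$ on $[d,\infty)$.*

*Proof.* Both rewards are negative and strictly concave, with $f_1''=-2$ and $f_2''=-2\Phi$. Their difference

$$f_2(y)-f_1(y)=\alpha-1+\mathbb E\big[((y+W_1)^-)^2\big]$$

has a negative derivative and decreases from $+\infty$ to $\alpha-1<0$. So $f_R$ has exactly one corner $z$. The corner is convex, and hence $\Psi(z)>f_R(z)$.

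No component of $\{\Psi>f_R\}$ is unbounded above, since $\Psi\le F_\emptyset$. On a component unbounded below, Lemma 4.1 would force $\Psi=0$, whereas $f_R<0$ at its endpoint. A bounded component must contain $z$, since otherwise $f_R$ would be concave on it and lie above its chord. Thus there is exactly one component $(c,d)$. At $c$ and $d$, the concave function $\Psi$ is touched from below by a smooth function and is therefore differentiable. ∎

Let $\nu(k)$ be the exponent of the largest power of 2 dividing $k$; the sequence $\nu(1),\nu(2),\dots$ is the ruler sequence. For $N\ge2$ and $M=2^{N-2}$, define the word $\omega_N=(j_0,\dots,j_M)$ by

$$j_0=2,\qquad j_k=N-\nu(k)\quad(0<k<M),\qquad j_M=1.\tag{8}$$

For example, $\omega_2=(2,1)$, $\omega_3=(2,3,1)$ and $\omega_4=(2,4,3,4,1)$.

**Proposition 4.1.** *For every $\alpha\in(0,1)$ and $N\ge2$, there are sizes $s_2>\dots>s_N$ for which the local system of $R=\{2,\dots,N\}$ spells $\omega_N$.*

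*Proof.* The case $N=2$ follows from Lemma 4.3, whose notation we keep. Suppose that $s_2,\dots,s_N$ have been found. Multiply them by a small $\eta>0$ and add a block $*$ of size 1.

For $B\subseteq R$, let $\Psi_B^\eta$ be the concave function associated with $*$ and the scaled blocks of $B$. Thus $\Psi_\emptyset^\eta=\Psi$. Since $-2\le\Psi''\le0$ almost everywhere, (7) gives

$$\Psi-\eta s(B)\le\Psi_B^\eta\le\Psi .\tag{9}$$

The rewards defining $\Psi_B^\eta$ are

$$\begin{aligned}
&\text{label }j\in B:&&H_{\eta s_j}\Psi^\eta_{B\setminus j},\\
&\text{label }1:&&f_1-\alpha\eta s(B),\\
&\text{label }*:&&H_1\big[\eta F_B(\cdot/\sqrt\eta)\big]=f_2-\alpha\eta s(B)\,\Phi+o(\eta).
\end{aligned}\tag{10}$$

To obtain the last expansion, write

$$\eta F_B(y/\sqrt\eta)=F_\emptyset(y)+\eta\,(F_B-F_\emptyset)(y/\sqrt\eta).$$

By Lemma 4.1, $(F_B-F_\emptyset)(y/\sqrt\eta)$ is bounded and tends to $-\alpha s(B)\mathbf 1_{\{y>0\}}$, uniformly outside each neighbourhood of 0. Applying $H_1$ gives the expansion, with an error that is uniform on $\mathbb R$.

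Let $L$ be the affine function that agrees with $\Psi$ on $[c,d]$. It is tangent to $f_2$ at $c$ and to $f_1$ at $d$. We magnify at $d$ or at $c$ by setting, respectively,

$$\mathcal Zf(y)=\frac{(f-L)(d+\sqrt\eta\,y)}{\eta}\qquad\text{or}\qquad \mathcal Zf(y)=\frac{(f-L)(c-\sqrt\eta\,y)}{\eta\,\Phi(c)} .$$

Both maps take systems to systems. In both cases Taylor's formula gives $\mathcal Z\Psi\to F_\emptyset$ and $|\mathcal Z\Psi|\le Cy^2$. By (9),

$$|\mathcal Z\Psi_B^\eta|\le C(1+y^2),\qquad \limsup_{\eta\downarrow0}\mathcal Z\Psi_B^\eta\le F_\emptyset .\tag{11}$$

We claim that $\mathcal Z\Psi_B^\eta\to F_B$, and argue by induction on $|B|$. For $j\in B$, Brownian scaling, symmetry and dominated convergence give

$$\mathcal Z\big(H_{\eta s_j}\Psi_{B\setminus j}^\eta\big)=H_{s_j}\mathcal Z\Psi^\eta_{B\setminus j}\longrightarrow f_{B,j}.$$

Consider the other two rewards in (10). At $d$, the magnified reward of label 1 equals $-y^2-\alpha s(B)=f_{B,1}(y)$. That of $*$ tends to $-\infty$, since $f_2(d)<L(d)$.

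At $c$ the roles are exchanged. The magnified reward of label 1 tends to $-\infty$. Since $f_2''(c)=-2\Phi(c)$, that of $*$ tends to

$$\frac{-\Phi(c)\,y^2-\alpha s(B)\,\Phi(c)}{\Phi(c)}=f_{B,1}(y).$$

Thus the same local problem, with the same $\alpha$, appears at both endpoints. Lemma 4.2 and (11) prove the claim.

Now take $B=R$ and $\eta$ small. By Lemma 4.2, the enlarged system spells $\omega_N$ within $O(\sqrt\eta)$ of $d$. Within $O(\sqrt\eta)$ of $c$, it spells the reversal of $\omega_N$ with 1 replaced by $*$. The left word ends with 2 and the right word begins with 2. Discard one of these two points, and rename $*$ as 2 and each $j\in R$ as $j+1$.

The resulting word has positions $0,\dots,2M$. It begins with 2, ends with 1, and has the letter $3=N+1-\nu(M)$ at position $M$. For $0<k<M$, its letter at position $M\pm k$ is $N+1-\nu(k)=N+1-\nu(M\pm k)$. Hence it is $\omega_{N+1}$. The new sizes are decreasing once $\eta s_2<1$. ∎

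## 5 Main results

A *threshold rule* assigns a level $b_S\in[0,1]$ to every nonempty $S$. When $S$ remains, it waits until $\Pi\ge b_S$. It then buys a block, which may depend measurably on $S$ and the current belief.

**Theorem 5.1.** *Let $\mu_0<0<\mu_1$ and $\sigma,r,\delta>0$ be arbitrary, and consider problem (1).*

1. *The region $I_S$ is an interval for every nonempty $S\subseteq[N]$ if and only if $a_1=\dots=a_N$.*
2. *If $N\ge3$ and the sizes are pairwise distinct, then every threshold rule is strictly suboptimal for every prior $\pi\in(0,1)$.*

*Proof.* If the sizes are equal, the order is irrelevant and Proposition 3.1 applies; this is the case treated in [13]. Otherwise Proposition 3.2 applies to some pair. This proves the first claim.

For the second, let $\tilde v_S\le v_S$ be the value of a threshold rule in the coordinates of (2), and let $b$ be its level at $S$. If $b=+\infty$, then $\tilde v_S=0<v_S$ everywhere, so suppose that $b<+\infty$.

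Let $S$ be a pair, with the notation of Proposition 3.2. If $b<d$, then $\tilde v_S\le g_S<v_S$ just to the left of $d$. If $b\ge d$, then for $x$ near 0,

$$\tilde v_S(x)\le e^{\gamma(x-b)}g_t(b)\le e^{\gamma x}g_t(0)<g_s(x)\le v_S(x).$$

In either case $\tilde v_S<v_S$ on an interval.

Now let $|S|\ge3$, and assume that $\tilde v_{S\setminus i}<v_{S\setminus i}$ on an interval for every $i\in S$. Since $P_{t_i}$ has a positive density, $t_i\ell+P_{t_i}\tilde v_{S\setminus i}<g_{S,i}$ everywhere. The rule makes its purchase in finite time with positive probability, so $\tilde v_S<v_S$ everywhere. Induction completes the proof. ∎

We now transfer Proposition 4.1 to the investment problem.

**Theorem 5.2.** *Let $\mu_0<0<\mu_1$ and $\sigma,r,\delta>0$ be arbitrary. Let $N\ge2$, $M=2^{N-2}$ and $\varepsilon>0$. There are sizes $a_1>\dots>a_N>0$ with sum one and $a_1>1-\varepsilon$, and beliefs*

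$$\pi_0<\zeta_1<\pi_1<\dots<\zeta_M<\pi_M$$

*within distance $\varepsilon$ of $b_1$, with the following properties in problem (1).*

1. *Each $\pi_k$ belongs to $I_{[N]}$, and the unique optimal block at $\pi_k$ is the block $j_k$ of (8).*
2. *No $\zeta_k$ belongs to $I_{[N]}$.*

*In particular, $I_{[N]}$ has at least $2^{N-2}+1$ connected components.*

*Proof.* Put $J=\gamma T/2=\lambda T\psi(0)$ and

$$\alpha=1-\frac1T\int_0^T\mathbb E_0\big[e^{\gamma Z_t};Z_t<0\big]\,dt\in(0,1).$$

Since $\mathcal Au=\frac\gamma2e^{\gamma x}\mathbf 1_{\{x<0\}}$ almost everywhere, Dynkin's formula gives

$$P_Tu(0)=\psi(0)+(1-\alpha)J.\tag{12}$$

Take $R=\{2,\dots,N\}$ with the sizes $s_j$ that Proposition 4.1 provides for this $\alpha$. For small $\eta>0$, set

$$t_j=\eta s_j\quad(j\in R),\qquad t_1=T-\eta s(R).$$

Throughout the proof, $B\subseteq R$ and $S=B\cup\{1\}$.

*Step 1: a global bound.* We claim that

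$$t_1u\le v_S\le(t_1+C\eta)u.\tag{13}$$

The lower bound follows from Lemma 2.1. The upper bound holds for $B=\emptyset$, since $v_{\{1\}}=t_1u$. For general $B$, Lemma 2.1 and induction give

$$g_{S,1}\le\big(t_1+\eta s(B)e^{\lambda T}\big)u,\qquad g_{S,j}\le\big(\eta s_j+e^{\lambda\eta s_j}(t_1+C\eta)\big)u\quad(j\in B).$$

Applying $\mathcal O$ proves (13) with a larger constant.

*Step 2: magnification.* Define

$$A_B=t_1+\eta s(B)(1+\lambda T),\qquad \mathcal Z_Bf(y)=\frac{(f-A_B\psi)(\sqrt\eta\,y)}{J\eta}.$$

We have $\ell-\psi=-\frac\gamma2x^2+O(x^3)$ near 0, and $|u-\psi|\le Cx^2e^{\gamma|x|}$ on $\mathbb R$. Hence $\mathcal Z_\emptyset v_{\{1\}}\to F_\emptyset$. By (13),

$$|\mathcal Z_Bv_S-\mathcal Z_\emptyset v_{\{1\}}|\le Ce^{\gamma\sqrt\eta\,y}.$$

Consequently, for small $\eta$,

$$|\mathcal Z_Bv_S|\le C(1+y^2)e^{\gamma|y|},\qquad\limsup_{\eta\downarrow0}\mathcal Z_Bv_S\le F_\emptyset+C.\tag{14}$$

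*Step 3: convergence.* We prove that $\mathcal Z_Bv_S\to F_B$ by induction on $|B|$. For $j\in B$ we have $A_{B\setminus j}e^{\lambda\eta s_j}+\eta s_j=A_B+O(\eta^2)$. Therefore

$$g_{S,j}-A_B\psi=P_{\eta s_j}\big(v_{S\setminus j}-A_{B\setminus j}\psi\big)+\eta s_j(\ell-\psi)+O(\eta^2)\psi .$$

By the induction hypothesis, (14) and dominated convergence,

$$\mathcal Z_Bg_{S,j}(y)=\mathbb E\Big[\big(\mathcal Z_{B\setminus j}v_{S\setminus j}\big)\big(y+W_{s_j}-\tfrac12\sqrt\eta\,s_j\big)\Big]+o(1)\longrightarrow f_{B,j}(y).$$

For block 1, Lemma 2.1 gives $v_B=\eta s(B)(1+O(\eta))u$ uniformly on $\mathbb R$. Thus, near $x=0$,

$$g_{S,1}-A_B\psi=t_1(\ell-\psi)+\eta s(B)\big(P_{t_1}u-(1+\lambda T)\psi\big)+O(\eta^2).$$

Since $t_1\to T$, equation (12) yields $\mathcal Z_Bg_{S,1}\to-y^2-\alpha s(B)=f_{B,1}$.

Multiply all the magnified functions by $e^{(\gamma-1)\sqrt\eta\,y}$ and regard them as functions of

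$$\tilde y=\frac{e^{(2\gamma-1)\sqrt\eta\,y}-1}{(2\gamma-1)\sqrt\eta}.$$

This variable is an affine function of $\xi$ in (3), and $\hat\psi$ is linear in $\xi$. By concavity of $\hat v_S$ and (a), we obtain a system. The multiplier tends to 1 and $\tilde y\to y$. So the limits of the rewards are unchanged, as is the second bound in (14), which holds locally uniformly. Lemma 4.2 now gives $\mathcal Z_Bv_S\to F_B$.

*Step 4: conclusion.* Take $B=R$. By Proposition 4.1 and Lemma 4.2, for small $\eta$ the system of Step 3 spells $\omega_N$ at points with $x=O(\sqrt\eta)$. At a $j$-point we have $v_{[N]}=g_{[N],j}>g_{[N],i}$ for all $i\ne j$. At a waiting point we have $v_{[N]}>g_{[N]}$. Finally, $x=0$ corresponds to $\pi=b_1$, and $a_1=t_1/T\to1$. ∎

## 6 Complexity analysis

For equal blocks, [13] computes the optimal strategy from $N$ scalar equations. We show that nearly equal blocks already lead to a hard problem. The idea is that, for a bad project and large blocks, buying block $i$ lowers $2x$ by about $t_i$. The investor then wants to reach negative log-odds with as small a total purchase as possible.

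Define the shortfalls

$$U_S=\kappa t(S)e^x-v_S,\qquad U_{S,i}=\kappa t(S)e^x-g_{S,i}=t_i+P_{t_i}U_{S\setminus i}.$$

By Lemma 2.1, $0\le U_S\le t(S)\min\{1,\kappa e^x\}$. Also $U_S\le\min_iU_{S,i}$, with equality on $I_S$.

**Lemma 6.1.** *Let $S\ne\emptyset$ and $x\ge3$. Then $I_S$ meets both $[x-2,x]$ and $[x,x+2]$. Moreover, $U_S(x)\ge\min_iU_{S,i}(x')$ for some $x'$ with $|x'-x|\le2$.*

*Proof.* On $[1,\infty)\setminus I_S$,

$$\mathcal AU_S=-\lambda v_S\le-\lambda t(S)\ell\le-\tfrac e2\,t(S),$$

since $\lambda\ell\ge\frac\gamma2e^x$ for $x\ge0$. Suppose that $[y-1,y+1]\subset[1,\infty)$ is disjoint from $I_S$. Started at $y$, the process $Z$ leaves this interval after mean time $2\tanh\frac12$. Dynkin's formula gives $U_S(y)\ge e\tanh(\frac12)\,t(S)>t(S)$, a contradiction.

The last claim is immediate if $x\in I_S$. Otherwise it follows from the minimum principle on the component of the complement of $I_S$ containing $x$. ∎

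Let

$$m_S(y)=\min\{t(B):B\subseteq S,\ t(B)\ge\min(y,t(S))\}.$$

This function is nondecreasing, takes values in $[0,T]$ and vanishes for $y\le0$. For $y>0$ and $S\ne\emptyset$,

$$m_S(y)=\min_{i\in S}\big(t_i+m_{S\setminus i}(y-t_i)\big).\tag{15}$$

**Lemma 6.2.** *Let $T\ge\kappa$, $w\ge8$ and $\Delta=16T^2/w^2$. If $|S|=n$, then*

$$m_S(2x-nw)-n\Delta\le U_S(x)\le m_S(2x+nw)+n\Delta.\tag{16}$$

*For $i\in S$, with $y_\pm=2x\pm(n-\frac12)w$, we also have*

$$t_i+m_{S\setminus i}(y_--t_i)-n\Delta\le U_{S,i}(x)\le t_i+m_{S\setminus i}(y_+-t_i)+n\Delta.\tag{17}$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. We have $2Z_{t_i}=2x-t_i+2W_{t_i}$, and Chebyshev's inequality gives $\mathbb P(|2W_{t_i}|>w/2)\le\Delta/T$. So (16) for $S\setminus i$ implies (17).

If $2x+nw>0$, the upper bound in (16) follows from (15) and (17). Otherwise $x\le-w/2$, and $U_S(x)\le\kappa Te^{-w/2}\le\Delta$.

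The lower bound is trivial if $2x-nw\le0$. Otherwise $x>4$, and the point $x'$ of Lemma 6.1 satisfies $2x'\ge2x-w/2$. Apply (17) at $x'$, and then (15). ∎

Call $i$ an *optimal first purchase at $x$* if $v_{[N]}(x')=g_{[N],i}(x')$ at some point $x'$ where $Z$, started at $x$, can first enter $I_{[N]}$.

**Theorem 6.1.** *Fix $\mu_0<0<\mu_1$ and $\sigma,r,\varepsilon>0$. The following problem is NP-hard under polynomial-time Turing reductions. The input consists of positive integers $t_i=\rho^2\delta a_i$, $i\in[N]$, with $\max_it_i\le(1+\varepsilon)\min_it_i$, and an integer $x$, all written in binary. The output is an optimal first purchase at $x$.*

*Proof.* We reduce from the NP-complete subset sum problem [10]. An instance consists of positive integers $k_1,\dots,k_N$ with sum $\Sigma$ and a target $k\in\{1,\dots,\Sigma\}$.

We may assume that $\max_ik_i\le(1+\varepsilon)\min_ik_i$. Indeed, add an integer $\Lambda>\Sigma\max\{1,1/\varepsilon\}$ to every $k_i$. A subset then has sum $k+n\Lambda$ exactly when it has $n$ elements and originally had sum $k$. It suffices to try $n=1,\dots,N$.

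Let $Q$ be the least multiple of 4 exceeding $\max\{\kappa,512N^3\Sigma^2\}$, and set

$$t_i=Qk_i,\qquad 2x=Q\big(k-\tfrac12\big),\qquad w=\frac{Q}{4N}.$$

These numbers have polynomial length. Lemma 6.2 applies, and $N\Delta=256N^3\Sigma^2<Q/2$.

Let $M_i$ be the least sum that is at least $k$ among subsets of the integers containing item $i$. By Lemma 6.1, a first entry point $x'$ satisfies $|x'-x|\le2$. Hence both numbers $2x'\pm(N-\frac12)w$ lie within $Q/4$ of $Q(k-\frac12)$. For every $y$ in this range, $t_i+m_{[N]\setminus i}(y-t_i)=QM_i$. By (17),

$$|U_{[N],i}(x')-QM_i|<Q/2\qquad\text{for all }i .$$

An optimal first purchase therefore minimises the integer $M_i$. In other words, it belongs to a subset whose sum is least among all subset sums that are at least $k$.

Remove this item, subtract it from the target, and repeat while the target is positive. The remaining sizes still satisfy the ratio bound. After at most $N$ calls we have the least subset sum that is at least $k$, and comparing it with $k$ decides the instance. ∎

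We close with the scope of the results and two questions.

**Remark 6.1.** All the results concern exact optimality. The gains from waiting in the smallest intervals of Theorem 5.2 are small, and Theorem 6.1 uses exponentially large $\delta$ and log-odds. Neither theorem excludes simple rules that are nearly optimal. We also give no upper bound on the number of components for $N\ge3$. It remains to determine the largest possible number, and to decide whether the construction can be continued with infinitely many blocks so that the boundary of the investment region contains a Cantor set.
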